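# δ-Correct Best-Arm Selection for Heavy-Tailed Distributions without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider selecting the arm with the largest mean, with error probability at most $\delta$, when every sample has $(1+\epsilon)$-th absolute moment at most a known $B$. For independent samples, the optimal sample complexity is of order $\log(1/\delta)$, and one algorithm attains the optimal constant across instances. We ask what the same moment bound yields when each arm produces a stationary sequence whose terms are only unbiased given the past, as under volatility clustering. We first show that the optimal order becomes $\delta^{-1/\epsilon}$. We find the optimal constant, which has a closed form and depends only on the means. This constant can be approached at any one instance, but not at all instances together. We then characterize, by one explicit inequality, all continuous functions of the means that a single algorithm can attain as its sample complexity. The best ratio to the lower bound is $2^{1/\epsilon}$ for two arms. For $K$ arms with means away from the ends of their range, it has order $K^{1/\epsilon-1}$, $\log K$ or $1$ when $\epsilon<1$, $\epsilon=1$ or $\epsilon>1$, respectively. The main tool is a deviation inequality with a sharp constant for stationary martingale differences.

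## 1 Introduction

An experimenter samples sequentially from $K$ arms and must name the one with the largest mean. An algorithm is $\delta$-correct if its error probability is at most $\delta$ on every instance in a given class. Among such algorithms, we seek one that uses the fewest samples.

The problem has been studied in *statistics* (Bechhofer, 1954), *learning* (Even-Dar et al., 2006; Garivier and Kaufmann, 2016) and *simulation* (Kim and Nelson, 2006). Agrawal, Juneja and Glynn (2020) show that it cannot be solved without restricting the tails. They work with the class
$$\mathcal L=\{\eta:\ \mathbb E_\eta|X|^{1+\epsilon}\le B\},$$
where $\epsilon>0$ and $B>0$ are known. For independent samples, their algorithm uses $(1+o(1))\log(1/\delta)/V(\mu)$ samples on average on an instance $\mu$, and no algorithm does better. Here $V(\mu)$ is the value of a max-min problem built from Kullback–Leibler projections onto $\mathcal L$. Agrawal et al. (2021) treat tail-risk measures, and Degenne and Serré (2026) study optimal rates for general classes.

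Membership in $\mathcal L$ is a property of a single sample. The Lyapunov techniques suggested for finding $B$ likewise bound a stationary expectation (Glynn and Zeevi, 2008). The supermartingales behind the optimal stopping rule need more, namely that the bound holds *conditionally on the past*. Heavy-tailed confidence sequences that allow dependence also assume conditional bounds (Wang and Ramdas, 2023; Ramdas and Martinez-Taboada, 2026). In GARCH and stochastic volatility models, two standard sources of heavy tails, the stationary moment can be finite while the conditional moment is unbounded. It is therefore natural to ask what becomes of the theory when each sample still has its law in $\mathcal L$, and is still unbiased given the past, but the samples are not independent.

**Contributions.** We answer this question to first order as $\delta\to0$. The Kullback–Leibler projections are replaced by the function
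$$h(x,y)=\epsilon\left(\frac{B-|x|^{1+\epsilon}}{(1+\epsilon)\,|x-y|^{1+\epsilon}}\right)^{1/\epsilon}.\tag{1}$$
An arm with mean $x$ can imitate any independent arm with mean $y$ for $n$ steps with probability about $(h(x,y)/n)^\epsilon$, and no more (Lemma 1 and Proposition 6). For means $\theta_1>\theta_2\ge\dots\ge\theta_K$, this gives the sharp asymptotic lower bound $T(\theta)\,\delta^{-1/\epsilon}$, where
$$T(\theta)=h(\theta_2,\theta_1)+\sum_{j\ge2}h(\theta_1,\theta_j).\tag{2}$$

Our **main contribution** is a necessary and sufficient condition for one algorithm to attain a prescribed sample complexity on all instances (Theorems 3 and 5). The algorithm splits each arm's samples into batches and stops when the batch means agree. The condition shows that no algorithm matches (2) everywhere, and it determines the order of the unavoidable loss (Theorem 8). Finally, if the arms are known to be $d$-dependent, the logarithmic order returns. Its optimal coefficient is asymptotic to $d/(\epsilon\log d)$ per arm as $d\to\infty$ (Theorem 9).

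The closest earlier results are deviation bounds for the sample mean of martingale differences. Their order is $n^{-\epsilon}$ for $\epsilon\le1$ (Li, 2003) and $n^{-(1+\epsilon)/2}$ for $\epsilon\ge1$. The latter order is optimal even for stationary ergodic sequences (Lesigne and Volný, 2001). The order $n^{-\epsilon}$ also occurs as the polynomial term in Fuk–Nagaev inequalities (see Fan et al., 2017). Our inequality has the exact constant for every $\epsilon>0$, and covers many deviation levels without a union bound.

For $\epsilon\le1$, Yu et al. (2018) analyse elimination with sample means and state a bound of order $K^{1/\epsilon}\delta^{-1/\epsilon}\sum_j(\theta_1-\theta_j)^{-(1+\epsilon)/\epsilon}$. We show that this power of $\delta$ is necessary under dependence, and we find the optimal dependence on $K$. Other work on dependent arms assumes a parametric Markov model (Moulos, 2019) or proves asymptotic validity (Kim and Nelson, 2006).

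**Roadmap.** Section 2 gives the model and the construction behind our lower bounds. Section 3 states these bounds. Section 4 presents the algorithm, its guarantees and their consequences. Section 5 treats arms with finite memory. We outline the arguments in the main text and give complete proofs in the appendices.

## 2 Background and the Failure of the Logarithmic Rate

Write $p=1+\epsilon$ and $M=[-B^{1/p},B^{1/p}]$, and let $M^o$ be the interior of $M$. Every $\eta\in\mathcal L$ has its mean $m(\eta)$ in $M$.

Let $\mathcal S$ be the class of strictly stationary sequences $X_1,X_2,\dots$ such that
$$\text{the law of }X_1\text{ is in }\mathcal L,\qquad \mathbb E(X_{i+1}\mid X_1,\dots,X_i)=\mathbb E X_1\quad\text{for all }i.$$
Some condition like the second is needed. Without it, a slowly switching two-state chain could remain at either of its values for as long as we like.

An *instance* is an element of $\mathcal S^K$, $K\ge2$, with the arms independent of one another. The $i$-th pull of an arm reveals the $i$-th term of its sequence. We call an instance *i.i.d.* if each of its sequences is.

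Let $\Theta$ be the set of $\theta\in M^K$ with a unique largest coordinate. The *gap* of $\theta$ is the difference between its two largest coordinates. Algorithms may randomize. An algorithm is **$\delta$-correct** if:

- on every instance, it recommends a suboptimal arm with probability at most $\delta$;
- it stops almost surely whenever the mean vector is in $\Theta$.

We write $N_a$ for its number of pulls of arm $a$, and $\tau=\sum_aN_a$. A *family* consists of one $\delta$-correct algorithm for each $\delta$.

The next lemma constructs an arm that is usually constant, and occasionally imitates a given distribution for a long time.

**Lemma 1.** *Let $x\in M^o$, let $\eta\in\mathcal L$ have mean $y\ne x$, and let $\gamma\in(0,1)$. There is a constant $C$ such that the following holds for all large $n$. One can construct a sequence $(X_i)$ in $\mathcal S$ with mean $x$, an i.i.d. sequence $(Y_i)$ with law $\eta$, and random integers $U\ge-1$ and $W\ge0$, with $(U,W)$ independent of $(Y_i)$, such that:*

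*(a) $X_i=Y_i$ for $i\le U$, and $X_i=x$ for $i\le W$. Moreover, $U\ge0$ if and only if $W=0$.*

*(b) $G(k):=\mathbb P(U\ge k)$ is convex on $k\ge0$, and $G(n)\ge(1-\gamma)(h(x,y)/n)^\epsilon$.*

*(c) $\mathbb P(W\le k)\le Cn^{-\epsilon}(1+k/n)$ for $k\ge0$. In particular, $G(0)\le Cn^{-\epsilon}$.*

*The sequence $(X_i)$ is generated by an irreducible, aperiodic, finite-state hidden Markov chain.*

During an imitation, the mean is held at $x$ by a rare, very large value, a device that goes back to Bahadur and Savage (1956). Such values make the conditional moment large. Imitations are rare enough, however, that the stationary moment stays below $B$. The proof is in Appendix A.

Now let $\mu$ be an i.i.d. instance with unique best arm $1$. Replace arm $a$ by the sequence of Lemma 1, with $\eta=\mu_a$ and with $x$ chosen so that arm $1$ becomes suboptimal. Call the new instance $\nu$.

Consider an algorithm that recommends arm $1$ on $\mu$ with probability at least $1-\delta$, and has $\mathbb E_\mu N_a\le n$. Its runs on $\mu$ and $\nu$ coincide when $U\ge N_a$. Jensen's inequality, applied to the linear interpolation of $G$, gives
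$$\mathbb P_\nu(\text{error})\ \ge\ \mathbb E_\mu\big(G(N_a);\ \text{arm 1 is recommended}\big)\ \ge\ G(n)-\delta G(0).\tag{3}$$
Thus an algorithm that uses $O(\log(1/\delta))$ samples on $\mu$ has worst-case error of order at least $(\log(1/\delta))^{-\epsilon}$ over $\mathcal S^K$.

## 3 Lower Bound

### 3.1 The Bound at a Single Instance

For $\theta\in\Theta$ with best arm $b$, define
$$H_b(\theta)=h\Big(\max_{j\ne b}\theta_j,\ \theta_b\Big),\qquad H_j(\theta)=h(\theta_b,\theta_j)\quad(j\ne b).$$
Then $T(\theta)=\sum_aH_a(\theta)$.

**Theorem 2.** *For every family, every i.i.d. instance $\mu$ with mean vector $\theta\in\Theta$, and every arm $a$,*
$$\liminf_{\delta\to0}\ \delta^{1/\epsilon}\,\mathbb E_\mu N_a\ \ge\ H_a(\theta).$$

The bound applies to instances that are themselves i.i.d. It is the cost of guarding against dependence, whether or not dependence is present. For the Pareto example of Agrawal et al. (2020), $\epsilon=1$, $B=9$ and $\theta=(5/2,2,5/3,1)$, so that $T(\theta)\approx18.1$.

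### 3.2 The Constraint Linking Different Instances

Each arm can cause an error through an imitation of its own, and these error probabilities add. At a logarithmic rate, the addition affects only lower-order terms. At a polynomial rate, it affects the leading constant.

For $\theta\in M^K$, let $\theta^{a\to y}$ be $\theta$ with its $a$-th coordinate replaced by $y$. Define
$$\operatorname{Alt}_a(\theta)=\{y\in M:\ \theta^{a\to y}\in\Theta\text{ and its best arm is suboptimal in }\theta\}.$$
A *profile* is a map $t:\Theta\to[0,\infty)^K$. It is **feasible** if
$$\sum_{a=1}^K\ \sup_{y\in\operatorname{Alt}_a(\theta)}\left(\frac{h(\theta_a,y)}{t_a(\theta^{a\to y})}\right)^{\epsilon}\le1\qquad\text{for all }\theta\in M^K.\tag{4}$$
Here $0/0=0$, and an empty supremum is $0$.

**Theorem 3.** *Given a family and $\theta\in\Theta$, let $t_a(\theta)=\limsup_{\delta\to0}\delta^{1/\epsilon}\mathbb EN_a$ on the instance whose arms are the constants $\theta_1,\dots,\theta_K$. Fix $\theta\in M^K$, a set $A$ of arms, and points $y_a\in\operatorname{Alt}_a(\theta)$, $a\in A$, for which the vectors $t(\theta^{a\to y_a})$ are finite. Then*
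$$\sum_{a\in A}\left(\frac{h(\theta_a,y_a)}{t_a(\theta^{a\to y_a})}\right)^\epsilon\le1.$$
*In particular, every profile that dominates $t$ is feasible.*

The following facts make (4) easy to check.

**Lemma 4.** *For fixed $y\in M$, $h(x,y)$ does not increase as $x\in M$ moves away from $y$ on either side. If $y\in\operatorname{Alt}_a(\theta)$, then one of the following holds:*

*(i) $y>\max_{i\ne a}\theta_i>\theta_a$;*

*(ii) $y<\max_{i\ne a}\theta_i<\theta_a$.*

*In both cases, $h(\theta_a,y)\le H_a(\theta^{a\to y})$.*

These three results are proved in Appendix B.

## 4 The Algorithm and its Guarantees

We now construct an algorithm for any continuous feasible profile $t$.

### 4.1 Unanimous Batch Means: The Sampling and Stopping Rules

Given a large scale $n$, put $\ell=\lceil n/\log^2n\rceil$ and split each sequence into consecutive *batches* of $\ell$ samples. A batch **votes for** a set $I\subset\mathbb R$ if its average lies in $I$ and all its partial sums are at most $(B^{1/p}+1)\ell$ in absolute value.

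A *round* with parameters $(n,\gamma)$ proceeds as follows.

1. Partition $\mathbb R$ into half-open *cells* of length $\gamma$, with a uniformly random shift.
2. Draw one batch from each arm. Check that, for every $a$, the batch of arm $a$ votes for some cell $I_a$.
3. Let $Q=(\bar I_1\times\dots\times\bar I_K)\cap M^K$. Check that $Q\neq\emptyset$, and that some cell $I_j$ lies at least $\gamma$ above the cells of all other arms.
4. Sample each arm $a$ until it has supplied $k_a=\lceil n(\gamma+\max_Qt_a)/\ell\rceil$ batches. Check that all of them vote for $I_a$.
5. If all checks pass, stop and recommend arm $j$.

The set $Q$ lies in the compact set of mean vectors with gap at least $\gamma$. Hence there is a deterministic $\bar k$ with $k_a\le\bar k$ and $\bar k\ell=O_\gamma(n)$. If any check fails, we bring every arm up to $\bar k$ batches and start a new round. This padding makes each round begin at a deterministic position in each sequence, so that stationarity applies.

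The algorithm $\mathbf{UB}(t)$ runs rounds with parameters $(n_r,\gamma(n_r))$, $r=1,2,\dots$. Here $n_1\sim\delta^{-1/\epsilon}$, $n_r=\lceil2^rn_1\log n_1\rceil$ for $r\ge2$, and $\gamma(n)$ decreases slowly to zero. Appendix C.3 specifies $n_1$ and $\gamma(\cdot)$.

### 4.2 Theoretical Guarantees

**Theorem 5.** *Let $t$ be a continuous feasible profile. Then $\mathbf{UB}(t)$ is $\delta$-correct. On every instance in $\mathcal S^K$ with mean vector $\theta\in\Theta$,*
$$\delta^{1/\epsilon}N_a\longrightarrow t_a(\theta)\quad\text{in probability as }\delta\to0,$$
*for every arm $a$. On i.i.d. instances the convergence also holds in $L^1$.*

Theorems 3 and 5 together give the characterization. **For a continuous profile $t$, some family satisfies $\limsup_{\delta\to0}\delta^{1/\epsilon}\mathbb EN_a\le t_a(\theta)$ for all arms and all i.i.d. instances with $\theta\in\Theta$ if and only if (4) holds.**

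The proof of $\delta$-correctness rests on the following inequality.

**Proposition 6.** *Fix $D>1$ and consider a sequence in $\mathcal S$ with mean $x$. Let $I_1,\dots,I_J$, $J\le D$, be disjoint intervals at distances $\Delta_j\in[1/D,D]$ from $x$. Let $k_j$ be integers with $k_j\ell\ge n/D$. Then, as $n\to\infty$,*
$$\sum_{j=1}^J\mathbb P(\text{the first }k_j\text{ batches all vote for }I_j)\ \le\ \frac{\epsilon^\epsilon}{1+\epsilon}\ \max_j\frac{B-|x|^p}{(k_j\ell)^\epsilon\Delta_j^p}+o(n^{-\epsilon}).$$
*The remainder depends only on $n,D,\epsilon$ and $B$.*

Lemma 1, with $\eta$ a point mass, shows that the constant cannot be lowered. Observe also that a *sum* over intervals is bounded by a *maximum*. This is why adapting to the size of the gap costs nothing to first order.

*Proof sketch.* A gambler bets on $I_j$ after every batch that votes for it. The stake grows during a run of such votes until it reaches a cap, after which the winnings are withdrawn. The gambler can lose more than the current capital only through a very large sample, and this excess is charged to the moment bound. By stationarity, the expected capital is constant, so expected withdrawals are at most the expected charge, up to a negligible starting capital. Gamblers for different intervals never bet on the same batch, so they share one moment bound.

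Deriving a martingale inequality from a pathwise one is a classical method; see Acciaio et al. (2013). Appendix C.1 gives the details.

**Lemma 7.** *Let $t$ be continuous and feasible, and fix $\gamma\in(0,1)$. The following hold as $n\to\infty$, uniformly over instances in $\mathcal S^K$ and their mean vectors $\theta$.*

*(a) A round recommends a suboptimal arm with probability at most $(1+o(1))n^{-\epsilon}$.*

*(b) If the gap of $\theta$ is at least $3\gamma$, the round stops with $\theta\in Q$ with probability $1-O_\gamma(n^{-2c})$. Here $c>0$ depends only on $\epsilon$.*

Appendix C proves Lemma 7 and deduces Theorem 5.

### 4.3 Discussion on the Price of Not Knowing the Instance

**Theorem 8.** *The following statements concern i.i.d. instances.*

*(a) For each $\theta^0\in\Theta$ and $\gamma>0$, some family has $\lim_{\delta\to0}\delta^{1/\epsilon}\mathbb E\tau=(1+\gamma)T(\theta^0)$ on all instances with mean vector $\theta^0$.*

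*(b) There is one family such that, for every $\theta\in\Theta$, with best arm $b$,*
$$\lim_{\delta\to0}\delta^{1/\epsilon}\mathbb E\tau=\Big(1+\sum_{k=1}^{K-1}k^{-\epsilon}\Big)^{1/\epsilon}\sum_{j\ne b}\big(h(\theta_b,\theta_j)+h(\theta_j,\theta_b)\big).$$

*(c) Let $0<r<B^{1/p}$. If a family has $\limsup_{\delta\to0}\delta^{1/\epsilon}\mathbb E\tau\le\rho\,T(\theta)$ on all instances with $\theta\in\Theta\cap[-r,r]^K$, then*
$$\rho\ge\Big(2+\sum_{j=3}^Kj^{-\epsilon}\Big)^{1/\epsilon}.$$

The proof is in Appendix C.4. Part (a) shows that Theorem 2 is sharp at every instance. For $K=2$, the limit in (b) equals $2^{1/\epsilon}T(\theta)$, and (c) shows that this ratio is optimal.

For general $K$, note that $h(\theta_j,\theta_b)\le(B/(B-r^p))^{1/\epsilon}h(\theta_b,\theta_j)$ on $[-r,r]^K$. Thus (b) and (c) agree up to a factor that does not depend on $K$. The best ratio on $[-r,r]^K$ has order
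$$K^{1/\epsilon-1}\quad(\epsilon<1),\qquad\log K\quad(\epsilon=1),\qquad1\quad(\epsilon>1).$$

For Gaussian arms, dividing the error probability among scales produces the gap entropy of Chen and Li (2016); see Aronow et al. (2026) and Yao et al. (2026). That cost is of lower order as $\delta\to0$. Here the corresponding cost multiplies the leading term.

## 5 Discussion on Arms with Finite Memory

The memory of the sequence in Lemma 1 grows with $n$. Suppose instead that a bound on the memory is known. Let $\mathcal S_d$ consist of the sequences in $\mathcal S$ for which $(X_i)_{i\le s}$ and $(X_i)_{i>s+d}$ are independent for all $s$. In this section, $\delta$-correctness is required only on $\mathcal S_d^K$.

Keeping every $(d+1)$-th sample reduces this problem to the independent one and multiplies the cost by $d+1$. For large $d$, this reduction loses a factor of order $\log d$.

**Theorem 9.** *(a) For each $d$, take any family for $\mathcal S_d^K$. For every i.i.d. instance $\mu$ with mean vector in $\Theta\cap(M^o)^K$, and every arm $a$,*
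$$\liminf_{d\to\infty}\ \frac{\epsilon\log d}{d}\ \liminf_{\delta\to0}\frac{\mathbb E_\mu N_a}{\log(1/\delta)}\ \ge\ 1.$$

*(b) There are families, one for each $d$, such that for every $\theta\in\Theta$, all instances $\nu_d\in\mathcal S_d^K$ with mean vector $\theta$, and every arm $a$,*
$$\limsup_{d\to\infty}\ \frac{\epsilon\log d}{d}\ \limsup_{\delta\to0}\frac{\mathbb E_{\nu_d}N_a}{\log(1/\delta)}\ \le\ 1.$$

In this regime the gaps do not enter the leading term, and uniform sampling is optimal. The proof is in Appendix D.

## 6 Conclusions

With independence, a bound on the $(1+\epsilon)$-th moment gives logarithmic sample complexity. With stationarity and conditional unbiasedness alone, it gives order $\delta^{-1/\epsilon}$. We found the exact constant at each instance and characterized all attainable continuous profiles.

Our algorithms are $\delta$-correct for every $\delta$, but their efficiency guarantees are asymptotic. On dependent instances, Theorem 5 gives convergence in probability only. We also assumed that different arms are independent. If they share a volatility process, several arms can imitate at once, and we do not know what replaces (4).

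## Appendix A. Proof of Lemma 1

**Construction.** Fix $\sigma\in(0,1)$. For $s\ge0$ and integers $j\ge0$, put
$$\lambda(s)=\frac{\epsilon}{\sigma+\min(s,1)},\qquad\pi_j=\frac{\lambda(j/n)}n,\qquad F_j=\prod_{i<j}(1-\pi_i).$$
The hidden chain has an idle state and active states $0,1,2,\dots$. At step $i$ it behaves as follows.

- When idle, it emits $x$. It moves to state $0$ with probability $\beta$, and otherwise stays idle.
- In state $j$, with probability $1-\pi_j$ it emits $Y_i$ and moves to $j+1$. With probability $\pi_j$ it *jumps*: it emits $y+(x-y)/\pi_j$ and becomes idle.

The transitions are independent of $(Y_i)$. Given the current state and the past, the emitted value has mean $x$. The states $j\ge n$ behave identically and can be merged, which gives a finite, irreducible, aperiodic chain.

For a constant $A>0$ to be chosen, put $\varpi_j=An^{-p}F_j$. Since $F_j\le e^{-\epsilon j/(2n)}$, we have $\sum_j\varpi_j=O(n^{-\epsilon})$. Take $\beta=\varpi_0/(1-\sum_j\varpi_j)$. Then $\varpi_j$ is the stationary probability of state $j$, and we start the chain in stationarity.

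Let $W$ be the number of initial idle steps. Set $U=-1$ if the chain starts idle. Otherwise, let $U$ be the number of steps before the first jump. This gives (a). Moreover,
$$G(k)=\sum_j\varpi_j\frac{F_{j+k}}{F_j}=\sum_{j\ge k}\varpi_j,$$
which is convex because $\varpi_j$ decreases. Part (c) follows from $\mathbb P(W\le k)\le G(0)+k\varpi_0$.

**The moment bound.** As $n\to\infty$, $F_{\lfloor sn\rfloor}\to F(s):=\exp(-\int_0^s\lambda)$. For $s\le1$ we have $F(s)=(\sigma/(\sigma+s))^\epsilon$, so $F\lambda^{-\epsilon}$ is constant on $[0,1]$. With $v=(1+\sigma)/\epsilon$, this gives
$$\int_1^\infty F=F(1)\,v,\qquad\int_0^\infty F\lambda^{-\epsilon}=F(1)\,v^\epsilon(1+v).$$
Uniformly in $j$,
$$\pi_j\,|y+(x-y)/\pi_j|^p=(1+o(1))\,|x-y|^p\,\pi_j^{-\epsilon}.$$
The values $Y_i$ contribute at most $BG(0)=o(1)$ to the moment. By dominated convergence,
$$\mathbb E|X_1|^p\to|x|^p+A|x-y|^pF(1)v^\epsilon(1+v),\qquad n^\epsilon G(n)\to AF(1)v.$$

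Choose $A$ so that the first limit equals $|x|^p+(1-\sigma)(B-|x|^p)$, which is less than $B$. The sequence then lies in $\mathcal S$ for large $n$, and
$$n^\epsilon G(n)\to(1-\sigma)\,\frac{B-|x|^p}{|x-y|^p}\cdot\frac{v^{1-\epsilon}}{1+v}.$$
As $\sigma\to0$, the last factor tends to $\epsilon^\epsilon/(1+\epsilon)$. A sufficiently small $\sigma$ therefore gives (b). ∎

## Appendix B. Proofs from Section 3

### B.1 Proof of Theorem 2

Suppose that $\theta_1>\theta_2\ge\dots\ge\theta_K$. We may assume $H_a(\theta)>0$. Choose $x\in M^o$ with $x>\theta_1$ if $a\ne1$, and with $x<\theta_2$ if $a=1$.

Let $s>\liminf_{\delta\to0}\delta^{1/\epsilon}\mathbb E_\mu N_a$, and put $n=\lceil s\delta^{-1/\epsilon}\rceil$. Then $\mathbb E_\mu N_a\le n$ along a sequence $\delta\to0$. Along this sequence, (3) and Lemma 1 give
$$\delta\ge(1-\gamma)\big(h(x,\theta_a)/n\big)^\epsilon-O(\delta^2).$$
Hence $s^\epsilon\ge(1-\gamma)h(x,\theta_a)^\epsilon$. Let $\gamma\to0$, and let $x$ tend to $\theta_1$ or $\theta_2$, respectively. ∎

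### B.2 Proof of Theorem 3

Arms with $\theta_a\notin M^o$ contribute zero, so we remove them from $A$. For $a\in A$, fix $s_a>t_a(\theta^{a\to y_a})$ and put $n_a=\lceil s_a\delta^{-1/\epsilon}\rceil$.

Build an instance $\nu$ with mean vector $\theta$ as follows. Arm $a\in A$ is the sequence of Lemma 1 with $x=\theta_a$, $n=n_a$, and $\eta$ the point mass at $y_a$. Write $U_a,W_a,G_a$ for its associated quantities. The remaining arms are constant.

Let $\mu^a$ be the constant instance $\theta^{a\to y_a}$. Run the algorithm on $\nu$ and on every $\mu^a$ with the same internal randomness. Let $N_i^a$ be the number of pulls of arm $i$ in the run on $\mu^a$. Let $E_a$ be the event that this run is correct, that $U_a\ge N_a^a$, and that $W_i>N_i^a$ for all $i\in A\setminus\{a\}$.

On $E_a$, the runs on $\nu$ and $\mu^a$ coincide, so the algorithm errs on $\nu$. The events $E_a$ are disjoint, because on $E_a$ arm $a$ is the only arm of $A$ that starts active.

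The pairs $(U_i,W_i)$ are independent of one another and of the runs on the constant instances. For small $\delta$ we have $\mathbb EN_a^a\le n_a$, and $\mathbb EN_i^a=O(\delta^{-1/\epsilon})$. Lemma 1 and Jensen's inequality give
$$\mathbb P(E_a)\ge G_a(n_a)-G_a(0)\Big(\delta+\sum_{i\in A\setminus\{a\}}Cn_i^{-\epsilon}\big(1+\mathbb EN_i^a/n_i\big)\Big)=G_a(n_a)-O(\delta^2).$$
Since $\sum_a\mathbb P(E_a)\le\delta$, we obtain
$$(1-\gamma)\sum_{a\in A}\big(h(\theta_a,y_a)/s_a\big)^\epsilon\le1.$$
Let $\gamma\to0$ and $s_a\downarrow t_a(\theta^{a\to y_a})$. ∎

### B.3 Proof of Lemma 4

The function $f(x)=(B-|x|^p)^{1/p}$ is concave and nonnegative on $M$. Therefore $f(x)/|x-y|$ does not increase as $x$ moves away from $y$. The function $h(x,y)$ is a constant multiple of a positive power of this ratio, which proves the first claim.

Let $j$ be the best arm of $\theta^{a\to y}$. If $j=a$, then $a$ is suboptimal in $\theta$, and (i) holds. If $j\ne a$, then $\theta_j=\max_{i\ne a}\theta_i>y$. Only arm $a$ can beat $j$ in $\theta$, so (ii) holds. In either case $H_a(\theta^{a\to y})=h(\max_{i\ne a}\theta_i,y)$, and the first claim applies. ∎

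## Appendix C. Proofs from Section 4

### C.1 Proof of Proposition 6

**Charging large samples.** Define
$$\psi(u)=|u|^p-|x|^p-p\operatorname{sgn}(x)|x|^\epsilon(u-x).$$
By convexity $\psi\ge0$. Since the sequence has mean $x$, we have $\mathbb E\psi(X_i)\le B-|x|^p$. Also, $\psi(u)/|u-x|^p\to1$ as $|u-x|\to\infty$, uniformly in $x\in M$.

For $v\ge0$ and $z>0$, Young's inequality gives $v\le z+\epsilon^\epsilon p^{-p}v^pz^{-\epsilon}$. Considering separately $|u-x|\le\ell$ and $|u-x|>\ell$, we obtain
$$|u-x|\le\ell+z+\kappa\,\psi(u)z^{-\epsilon}\qquad(u\in\mathbb R,\ z>0),\tag{5}$$
where $\kappa=(1+o(1))\epsilon^\epsilon p^{-p}$ depends only on $\ell,\epsilon$ and $B$.

**One batch.** Fix $j$ and write $\Delta=\Delta_j$. Suppose that $I_j$ lies above $x$. In the other case, replace $X_i-x$ by $x-X_i$ in the sums below.

Fix a batch index $s>\max_ik_i$, and let $\Psi$ be the sum of $\psi(X_i)$ over batch $s$. Put $R=2B^{1/p}+1$. Add the terms $X_i-x$ of batch $s$ in order, stopping if the running sum falls below $-R\ell$. Call the result $S$. By optional stopping, $S$ has conditional mean zero given the earlier batches.

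Let $E$ be the event that batch $s$ votes for $I_j$. On $E$ the running sum never falls below $-R\ell$, so $S\ge\ell\Delta$. In all cases, $S\ge-R\ell-\max_i|X_i-x|$, where the maximum is over the batch.

Put $w(\zeta)=\zeta^\epsilon(\zeta+R+1)$. Applying (5) with $z=\ell\zeta$ gives, for every $\zeta>0$,
$$\frac{\zeta^\epsilon S}{\ell}+\frac{\kappa\Psi}{\ell^p}\ \ge\ \big(w(\zeta)+\Delta\zeta^\epsilon\big)\mathbf 1_E-w(\zeta).\tag{6}$$

**The stakes.** Set $\zeta_0=0$ and $\zeta_1=n^{-2}$, and define
$$w(\zeta_{i+1})=w(\zeta_i)+\Delta\zeta_i^\epsilon\qquad(i\ge1).$$
Then $w(\zeta_{i+1})/w(\zeta_i)=1+\Delta/(\zeta_i+R+1)$. Hence the sequence passes any fixed level within $O(\log n)$ steps.

We have $w'(\zeta)\ge p\zeta^\epsilon$, and $w'(\zeta)\sim p\zeta^\epsilon$ as $\zeta\to\infty$. By the mean value theorem, $\zeta_{i+1}-\zeta_i$ is at most $\Delta/p$, and it tends to $\Delta/p$ as $\zeta_i\to\infty$. These estimates are uniform in $\Delta\in[1/D,D]$.

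Put $k=k_j-1$. Since $k\ge\log^2n/(2D)$ for large $n$,
$$\zeta_k\ge(1-o(1))\,k_j\Delta/p.\tag{7}$$

**Using stationarity.** Let $\alpha$ be the number of consecutive batches immediately before batch $s$ that vote for $I_j$, capped at $k$. Define $\alpha'$ in the same way for batch $s+1$. Thus $\alpha'=\min(\alpha+1,k)$ on $E$, and $\alpha'=0$ otherwise. We claim that
$$\frac{\zeta_\alpha^\epsilon S}{\ell}+\frac{\kappa\Psi}{\ell^p}\mathbf 1_{\{\alpha\ge1\}}\ \ge\ w(\zeta_{\alpha'})-w(\zeta_\alpha)+\Delta\zeta_k^\epsilon\,\mathbf 1_{E\cap\{\alpha=k\}}-w(\zeta_1).$$
If $\alpha=0$, the left side is zero and the right side is nonpositive. If $1\le\alpha<k$, the claim follows from (6) and the recursion. If $\alpha=k$, it follows directly from (6).

Now take expectations. The first term on the left has mean zero, because $\alpha$ depends only on earlier batches. By stationarity, $\alpha$ and $\alpha'$ have the same law. Also by stationarity, $\mathbb P(E,\alpha=k)$ equals the probability $P_j$ that the first $k_j$ batches vote for $I_j$. Therefore
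$$\Delta\zeta_k^\epsilon P_j\le\kappa\,\ell^{-\epsilon}b_j+w(\zeta_1),\qquad b_j:=\ell^{-1}\,\mathbb E(\Psi;\ \text{batch }s-1\text{ votes for }I_j).$$
Using (7) and $w(\zeta_1)=O(n^{-2\epsilon})$, we get
$$P_j\le(1+o(1))\,\frac{\epsilon^\epsilon}{p}\cdot\frac{b_j}{(k_j\ell)^\epsilon\Delta_j^p}+O(n^{-2\epsilon}).$$

The intervals are disjoint, so $\sum_jb_j\le\ell^{-1}\mathbb E\Psi\le B-|x|^p$. Sum over $j$. The main term is $O(n^{-\epsilon})$, so the factor $1+o(1)$ can be absorbed into the remainder. ∎

### C.2 Proof of Lemma 7

We define votes on the entire sequences, including batches that the algorithm does not draw.

**Part (b).** Put $p'=\min(p,2)$. For martingale differences $\xi_i$, von Bahr and Esseen (1965) show that $\mathbb E|\sum_i\xi_i|^{p'}\le2\sum_i\mathbb E|\xi_i|^{p'}$.

Let $u=\ell^{-(p'-1)/(2p')}$. By Doob's maximal inequality, the centered partial sums of a given batch leave $[-u\ell,u\ell]$ with probability $O(\ell^{-(p'-1)/2})$. A round involves $O_\gamma(\log^2n)$ batches. A given $\theta_a$ is within $u$ of a cell boundary with probability at most $2u/\gamma$.

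Hence, for a suitable $c>0$, with probability $1-O_\gamma(n^{-2c})$ every batch of the round votes for the cell containing its arm's mean. This holds whatever the gap. If the gap is at least $3\gamma$, all checks then pass and $\theta\in Q$.

**Part (a).** Suppose that the round recommends $j$ although $\theta_i>\theta_j$ for some $i$. The cell $I_j$ lies at least $\gamma$ above $I_i$. Thus, for some $a\in\{i,j\}$, the cell $I_a$ is at distance at least $\gamma/2$ from $\theta_a$. Call a cell *far* for arm $a$ if it is at such a distance and its closure meets $M$.

Let $\mathcal F_a$ be the event that the first $\lceil\gamma n/\ell\rceil$ batches of arm $a$ all vote for one far cell. Given the shift, Proposition 6 bounds its probability by $O_\gamma(n^{-\epsilon})$, uniformly in the shift.

Let $\mathcal G_i$ be the event that the first batch of arm $i$ does not vote for the cell containing $\theta_i$. The proof of (b) gives $\mathbb P(\mathcal G_i)=o(1)$. The arms are independent given the shift, so
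$$\mathbb P(\mathcal F_a\cap\mathcal G_i)=o(n^{-\epsilon})\qquad(i\ne a).$$

It remains to bound, for each $a$, the probability of an error in which $I_a$ is far and $\theta_i\in I_i$ for all $i\ne a$. Condition on the shift. The cells of the other arms are then fixed, so $Q$ and $k_a$ are deterministic functions $Q(I)$ and $k(I)$ of the cell $I=I_a$.

Consider a far cell $I$ that passes step 3 and leads to a wrong recommendation. Let $y_I$ be the point of $\bar I$ nearest to $\theta_a$. Then $y_I\in M$ and $\theta^{a\to y_I}\in Q(I)$. It follows that
$$y_I\in\operatorname{Alt}_a(\theta),\qquad k(I)\,\ell\ge n\big(\gamma+t_a(\theta^{a\to y_I})\big).$$
Apply Proposition 6 to all these cells together. The probability in question is at most
$$n^{-\epsilon}\sup_{y\in\operatorname{Alt}_a(\theta)}\left(\frac{h(\theta_a,y)}{t_a(\theta^{a\to y})}\right)^\epsilon+o(n^{-\epsilon}).$$
Summing over $a$ and using (4) proves (a). ∎

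### C.3 Proof of Theorem 5

**Parameters.** The bounds in Lemma 7 are uniform over instances. We can therefore choose $n_0\ge3$, and let $\gamma(n)\downarrow0$ so slowly, that for $n\ge n_0$ a round with parameters $(n,\gamma(n))$ has three properties:

- It errs with probability at most $(1+\gamma(n))n^{-\epsilon}$.
- It uses at most $n\log n$ samples per arm, including padding.
- If the gap is at least $3\gamma(n)$, it stops with $\theta\in Q$ with probability at least $1-n^{-c}$.

With $n_r=\lceil2^rn_1\log n_1\rceil$ for $r\ge2$,
$$\sum_{r\ge1}(1+\gamma(n_r))n_r^{-\epsilon}=(1+o(1))\,n_1^{-\epsilon}\qquad(n_1\to\infty).$$
Let $n_1$ be the least integer, at least $n_0$, for which this sum is at most $\delta$. Then $n_1\sim\delta^{-1/\epsilon}$.

**Correctness.** Each round uses a deterministic segment of each sequence and its own random shift. Define its outcome whether or not the algorithm reaches it. By stationarity, the three properties hold for every round, so a union bound shows that the error probability is at most $\delta$. If $\theta\in\Theta$, the probability that round $r$ fails to stop tends to zero as $r\to\infty$. Hence the algorithm stops almost surely.

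**Sample complexity.** Fix $\theta\in\Theta$. For small $\delta$, its gap is at least $3\gamma(n_r)$ for every $r$. With probability at least $1-n_1^{-c}$, the first round stops with $\theta\in Q$. On this event, continuity of $t$ gives
$$N_a=(t_a(\theta)+o(1))\,n_1,$$
with a deterministic bound on the $o(1)$. This proves convergence in probability.

On an i.i.d. instance, the rounds are independent. The complement of the above event then contributes to $\mathbb EN_a$ at most
$$n_1^{-c}\,n_1\log n_1+\sum_{r\ge2}n_1^{-c(r-1)}\,n_r\log n_r=o(n_1).$$
This proves convergence in $L^1$. ∎

### C.4 Proof of Theorem 8

**Part (a).** Let $O\subset\Theta$ be a box around $\theta^0$, open in $M^K$, on which the best arm is constant. Choose $\Lambda\ge1+\gamma$ with $(1+\gamma)^{-\epsilon}+K\Lambda^{-\epsilon}\le1$. Let $g\ge1+\gamma$ be a continuous function with $g(\theta^0)=1+\gamma$ and $g=\Lambda$ outside $O$. Put $t_a=gH_a$, which is continuous on $\Theta$.

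For any $\theta$, at most one arm $a$ has a point $y\in\operatorname{Alt}_a(\theta)$ with $\theta^{a\to y}\in O$. Indeed, two such arms would force $\theta\in O$. Then $\theta$ and $\theta^{a\to y}$ would have the same best arm, a contradiction.

By Lemma 4, the sum in (4) is therefore at most $(1+\gamma)^{-\epsilon}+K\Lambda^{-\epsilon}\le1$. Apply Theorem 5.

**Part (b).** Put $Z=1+\sum_{k=1}^{K-1}k^{-\epsilon}$. For $\theta\in\Theta$ with best arm $b$, define the continuous profile
$$t_j(\theta)=Z^{1/\epsilon}h(\theta_b,\theta_j)\quad(j\ne b),\qquad t_b(\theta)=Z^{1/\epsilon}\sum_{j\ne b}h(\theta_j,\theta_b).$$

To verify (4), order the coordinates as $\theta_1\ge\dots\ge\theta_K$. For arm $1$, only case (ii) of Lemma 4 can occur, so its term is at most $1/Z$. For $a\ge2$, only case (i) can occur, and monotonicity of $h$ gives
$$t_a(\theta^{a\to y})\ge Z^{1/\epsilon}\sum_{i<a}h(\theta_i,y)\ge Z^{1/\epsilon}(a-1)\,h(\theta_a,y).$$
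The term of arm $a$ is thus at most $(a-1)^{-\epsilon}/Z$. These bounds sum to $1$, and Theorem 5 applies.

**Part (c).** Let $t$ be as in Theorem 3. On $\Theta\cap[-r,r]^K$, its coordinates are positive by Theorem 2, and their sum is at most $\rho T$.

Fix an integer $L\ge2$ and let $s\downarrow0$. Put $u=s^{2K}$ and, for $3\le j\le K$,
$$z_j=-s^{2(K-j)+2},\qquad y_j=s^{2(K-j)+1}.$$
Thus $u\ll|z_3|\ll y_3\ll|z_4|\ll\dots\ll y_K\ll1$. For $0\le i\le L$, define
$$\theta^{(i)}=(iu,\ iu-u^2,\ z_3,\dots,z_K),\qquad\phi^{(i)}=(iu,\ (i+1)u-u^2,\ z_3,\dots,z_K).$$
For small $s$, all vectors used below lie in $\Theta\cap[-r,r]^K$.

Arm $1$ is best in $\theta^{(i)}$. For $1\le i\le L$, we apply Theorem 3 at $\theta^{(i)}$ with the following changes:

- Lowering arm $1$ to $(i-1)u$ gives $\phi^{(i-1)}$.
- Raising arm $2$ to $(i+1)u-u^2$ gives $\phi^{(i)}$.
- Raising arm $j\ge3$ to $y_j$ gives a vector with $T=(j+o(1))\,h(0,y_j)$. Indeed, arms $1,\dots,j$ each contribute $(1+o(1))h(0,y_j)$, and the other arms contribute a lower-order amount.

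Since $h(z_j,y_j)\sim h(0,y_j)$, the term of arm $j\ge3$ is at least $(\rho j)^{-\epsilon}-o(1)$. Put
$$e_i=\left(\frac{h(0,u)}{t_1(\phi^{(i)})}\right)^\epsilon,\qquad f_i=\left(\frac{h(0,u)}{t_2(\phi^{(i)})}\right)^\epsilon.$$
Theorem 3 then gives
$$e_{i-1}+f_i+\rho^{-\epsilon}\sum_{j=3}^Kj^{-\epsilon}\le1+o(1)\qquad(1\le i\le L).\tag{8}$$

On the other hand, $T(\phi^{(i)})=(2+o(1))h(0,u)$. Convexity of $v\mapsto v^{-\epsilon}$ therefore gives $e_i+f_i\ge2\rho^{-\epsilon}-o(1)$. Sum (8) over $i$, discard $e_0$ and $f_L$, and let $s\to0$. This yields
$$\frac{2(L-1)}L+\sum_{j=3}^Kj^{-\epsilon}\le\rho^\epsilon.$$
Letting $L\to\infty$ completes the proof. ∎

## Appendix D. Proof of Theorem 9

**Part (a).** Let arm $1$ be best in $\mu$. Put $y=m(\mu_a)$, and choose $x\in M^o$ as in Appendix B.1. Let $(Y_i)$ be i.i.d. with law $\mu_a$.

Mark each integer independently with probability $\beta=c_0d^{-p}$. Call step $i$ *active* if $(i-d,i]$ contains a mark. An inactive step emits $x$. An active step, using a fresh coin, emits $Y_i$ with probability $1-1/d$ and emits $y+d(x-y)$ otherwise.

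This sequence is stationary and $d$-dependent, and its conditional mean is $x$. Its $p$-th absolute moment is at most
$$|x|^p+\beta d\big(B+|y+d(x-y)|^p/d\big).$$
This is at most $B$ for a sufficiently small $c_0$ that does not depend on $d$. Thus the sequence lies in $\mathcal S_d$.

Put $g=\lfloor d/\log d\rfloor$. For large $d$, the intervals $(j(d-g)-g,\ j(d-g)]$, $j\ge0$, are disjoint, and each contains a mark with probability at least $\beta g/2$. A mark in the $j$-th interval activates all steps in $(j(d-g),(j+1)(d-g)]$.

Hence the marks and coins select $Y_1,\dots,Y_k$ as the first $k$ outputs with probability at least
$$(\beta g/2)^{1+k/(d-g)}(1-1/d)^k=:c_d\,e^{-\lambda_dk},\qquad\lambda_d\sim\frac{\epsilon\log d}d.$$
Substitute this sequence for arm $a$ and couple the runs as in (3). Jensen's inequality, conditional on a correct recommendation under $\mu$, gives
$$\delta\ge c_d(1-\delta)\exp\Big(-\frac{\lambda_d\,\mathbb E_\mu N_a}{1-\delta}\Big).$$
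Take logarithms, let $\delta\to0$, and then let $d\to\infty$.

**Part (b).** Fix $\gamma\in(0,1/4)$ and use batches at scale $n=\lceil\gamma d\rceil$. A *window* consists of $\lceil n/\ell\rceil$ consecutive batches. After each window, discard $d$ samples, so that the windows of an arm are i.i.d.

Say that a window is *above* $z$ if all its batches vote for $[z,\infty)$, and define *below* $z$ in the same way. By Proposition 6, a window of arm $a$ is above $\theta_a+\gamma$ or below $\theta_a-\gamma$ with probability at most $C_\gamma d^{-\epsilon}$. Call such a window *misleading*.

From each arm, draw
$$k=\left\lceil\frac{\log(2K/\delta)}{(1-2\gamma)\,\epsilon\log d}\right\rceil$$
windows. Recommend $j$ if, for some $z$, at least $(1-\gamma)k$ windows of arm $j$ are above $z+\gamma$, and at least $(1-\gamma)k$ windows of every other arm are below $z-\gamma$.

Suppose that $j$ is suboptimal. If $z\ge\theta_j$, then arm $j$ has at least $(1-\gamma)k$ misleading windows. If $z<\theta_j$, the same is true of an optimal arm. For large $d$, the error probability is therefore at most
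$$K\,2^k\,(C_\gamma d^{-\epsilon})^{(1-\gamma)k}\le\delta/2.$$

If no arm is recommended, continue with every $(d+1)$-th subsequent sample. These samples are i.i.d. and independent of the windows. In stage $r=1,2,\dots$, use fresh samples to estimate each mean to within $2^{-r}$, with failure probability at most $\delta2^{-r-1}/K$. Truncated means achieve this with $O(2^{rp'/(p'-1)}\log(2^{r}K/\delta))$ samples, where $p'=\min(p,2)$ (Bubeck et al., 2013, Lemma 1). Stop when one estimate exceeds all others by more than $2^{1-r}$.

This continuation errs with probability at most $\delta/2$. Once $2^{2-r}$ is smaller than the gap, the stages fail to stop independently, with probabilities at most $\delta2^{-r-1}$. For fixed $d$ and $\theta\in\Theta$, its expected cost is thus $O(\log(1/\delta))$. The whole algorithm is $\delta$-correct.

Now suppose that the gap is at least $4\gamma$. By the estimate in the proof of Lemma 7(b), for large $d$ a window of arm $a$ is both above $\theta_a-\gamma$ and below $\theta_a+\gamma$ with probability at least $1-\gamma/2$, uniformly over $\mathcal S_d$. Take $z=\max_a\theta_a-2\gamma$. By the law of large numbers, the continuation is needed with probability tending to zero as $\delta\to0$.

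For large $d$, a window and its discarded samples use at most $(1+2\gamma)d$ pulls. Therefore
$$\limsup_{\delta\to0}\frac{\mathbb E_{\nu_d}N_a}{\log(1/\delta)}\le\frac{1+2\gamma}{1-2\gamma}\cdot\frac d{\epsilon\log d}.$$
How large $d$ must be depends only on $\gamma,\epsilon$ and $B$. Letting $\gamma=\gamma_d$ decrease to zero slowly enough completes the proof. ∎
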